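# Bernoulli Rank-1 Bandits with Instance-Optimal Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bernoulli rank-1 bandit, an agent picks one of $K$ rows and one of $L$ columns, and gets a click with probability equal to the product of their means. Katariya et al. bounded the $n$-step regret by $O((K+L)(\mu\gamma\Delta)^{-1}\log n)$ and asked how it should depend on the average reward $\mu$. Later algorithms attain the optimal coefficient of $\log n$, but their analyses do not determine the *burn-in*, the additive cost of finding reasonably good rows and columns. We determine this cost instance by instance. We define an explicit function $B$ of the sorted row and column means and give an algorithm with regret $O(B+H\log n)$, where $H$ is $K+L$ plus the sum of the inverse relative gaps. The algorithm knows nothing about the means, and it is also asymptotically optimal. Conversely, on every instance where $B$ exceeds a universal multiple of $\min\{K,L\}$, a burn-in of order $B$ is unavoidable, even for an agent that knows the instance up to the order of its rows and columns.

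## 1 Introduction

The position-based model of clicks [Richardson et al., 2007] gives each item an attraction probability and each position an examination probability. Their product is the click probability. Finding the best item and position online is therefore a bandit problem on a $K\times L$ matrix of rank 1.

Katariya et al. [2017b] call this problem a *Bernoulli rank-1 bandit*. Their algorithm, `Rank1ElimKL`, has regret $O((K+L)(\mu\gamma\Delta)^{-1}\log n)$. Here $\Delta$ is the smallest positive row or column gap, $\mu$ is the smaller of the average row mean and the average column mean, and $\gamma=\max\{\mu,1-p_{\max}\}$, where $p_{\max}$ is the largest row or column mean. Trinh et al. [2020] later obtained regret $(1+\varepsilon)c^*\log n$ plus an instance-dependent constant. The coefficient $c^*$ is optimal and has no factor of $1/\mu$. Any cost of a small $\mu$ must therefore lie in the lower-order terms. These can dominate for a very long time: the algorithm of Trinh et al. starts by playing all $KL$ pairs.

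The size of this cost cannot be read off from $\mu$. Let $K=L$ and give the rows and columns the same means. In one instance, the $i$-th mean is $i^{-1/3}/2$. In another, the first mean is $1/2$ and all others are $K^{-1/3}/2$. The parameters $\mu$, $\gamma$, $\Delta$ and $c^*$ of the two instances agree up to constants. We show that the first can be solved with regret $O(K\log n)$ at every horizon, whereas the second forces linear regret for $\Omega(K^{4/3})$ steps. In the first instance, mediocre rows help to find better columns, which help to find better rows, and so on. The second has no such intermediate steps.

Our contributions are as follows. First, we define a quantity $B$ that measures the cost of this climb on an arbitrary instance. Second, we give an algorithm, `Rank1Climb`, whose regret is $O(B+H\log n)$ with universal constants, where $H=O((K+L)/\Delta)$. When the optimal pair is unique, its regret is also at most $(c^*+o(1))\log n$. Third, we prove a lower bound that matches $B$ on each individual instance, unless $B$ is already $O(\min\{K,L\})$. Thus, up to a universal factor and the term $H\log n$, `Rank1Climb` does as well as the best agent that is told all the means but not their order.

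We write $[n]=\{1,\dots,n\}$, and $d(p,q)$ for the KL divergence between Bernoulli distributions with means $p$ and $q$. For a distribution $p$ on $[K]$ and a vector $u$, we write $\langle p,u\rangle=\sum_i p(i)u_i$. Logarithms are natural.

## 2 Setting

An instance consists of nonzero vectors $u\in[0,1]^K$ and $v\in[0,1]^L$. In step $t$, the agent uses its past observations and its own randomness to choose a pair $(i_t,j_t)\in[K]\times[L]$. It then observes a Bernoulli reward with conditional mean $u_{i_t}v_{j_t}$. A reward of 1 is a *click*. As in Katariya et al. [2017b], the horizon $n$ is known.

In the analysis we number the rows and columns so that $u_1\ge\dots\ge u_K$ and $v_1\ge\dots\ge v_L$. The algorithm does not use this order. Ties and zero entries are allowed. With $\rho=u_1v_1$, the expected regret is

$$R(n)=\mathbb E\sum_{t=1}^n\big(\rho-u_{i_t}v_{j_t}\big).$$

We put $\mu_U=\frac1K\sum_iu_i$ and $\mu_V=\frac1L\sum_jv_j$, so that $\mu=\min\{\mu_U,\mu_V\}$.

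For lower bounds we use the following benchmark. Shuffle the rows and the columns by independent uniformly random permutations, which are hidden from the agent. Let $R^*(n)$ be the infimum of the expected regret over all agents, including those designed with knowledge of $u$, $v$ and $n$.

## 3 `Rank1Climb` Algorithm

The algorithm has three components. `Search` finds a distribution on rows and a distribution on columns that are good up to constant factors. `Elim` uses them to eliminate suboptimal rows and columns. `Verify` tests a candidate pair, and is needed only for the exact coefficient $c^*$. The new component is `Search`.

**Algorithm 1: `Rank1Climb`.** Stop as soon as $n$ steps have been played.

1. Run `Search` to obtain distributions $\bar p$ and $\bar q$.
2. Run `Elim`$(h)$ with $h=K+L+\lceil\log^2n\rceil$.
3. If exactly one row and one column remain, run `Verify` on this pair. If it is accepted, play it until the end.
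4. If no pair was accepted, run `Elim`$(n)$ afresh.

**Pools.** `Search` keeps a *pool* for the rows and another for the columns. We describe the first. It is initially empty. At the start of round $k$ it has entries $e=1,\dots,k-1$. Entry $e$ has a label $I_e\in[K]$ and a *price* $z_e>0$, and $\sum_e1/z_e\le1/2$. Labels may repeat.

To *propose* a row, the pool selects entry $e$ with probability $1/z_e$ and returns its label. With the remaining probability, which is at least $1/2$, it returns a uniformly random row. Let $p_k$ be the distribution of the proposed row. Each round has one *successful* proposal, and the pool is then updated as follows.

- If the successful proposal came from entry $e$, halve $z_e$.
- Append entry $k$, labelled by the successful row, with price $k$.
- Add to all $k$ prices the least $\lambda_k\ge0$ for which $\sum_{e\le k}1/z_e\le1/2$ holds afterwards.

The column pool works in the same way, and its distributions are denoted by $q_k$.

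**`Search`.** Let $M=\max\{K,L\}$. For $k=1,\dots,M$:

1. Put $\bar p_k=\frac1k\sum_{l\le k}p_l$ and $\bar q_k=\frac1k\sum_{l\le k}q_l$.
2. Play a row proposal with an independent column from $\bar q_k$. Repeat with fresh draws until a click occurs. The last proposal is the successful row proposal.
3. Do the same with column proposals and rows from $\bar p_k$.
4. Update each pool with its own successful proposal.

Return $\bar p=\bar p_M$ and $\bar q=\bar q_M$.

**`Elim`$(h)$.** Let $\beta=\lceil4\log h\rceil$. Start with active sets $I=[K]$ and $J=[L]$, and counters $X_i=Y_j=0$. Play $h$ steps, drawing the row $i$ and the column $j$ independently in each.

- *Phase 1*, while $\max_iX_i<256\beta$: draw $i$ uniformly from $I$ and $j$ from $\bar q$. Add the reward to $X_i$.
- *Phase 2*, while $\max_jY_j<256\beta$: draw $i$ from $\bar p$ and $j$ uniformly from $J$. Add the reward to $Y_j$.
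- *Phase 3*: draw $i$ and $j$ uniformly from $I$ and $J$. Add the reward to both $X_i$ and $Y_j$.

After every step, remove from $I$ each row $i$ for which some $i'\in I$ satisfies

$$X_{i'}-X_i>\sqrt{2\beta(X_{i'}+X_i)}.$$

Apply the same rule to $J$, using the counters $Y_j$.

**`Verify`.** With $h$ as in Algorithm 1, play the candidate $h$ times. Let $\hat\rho$ be its average reward and put $\ell=\hat\rho-\sqrt{2\hat\rho\log(n)/h}$. The *neighbors* of the candidate are the other $K+L-2$ pairs in its row or column. A neighbor *passes* after $s$ new plays if their average reward $\hat x_s$ satisfies

$$\hat x_s<\ell\quad\text{and}\quad s\,d(\hat x_s,\ell)\ge\log(nh).$$

Play each neighbor until it passes or has been played $h$ times. Accept the candidate if all neighbors pass.

## 4 Analysis

Our bounds involve two kinds of quantities. The first measures the cost of telling the best row and column from the others. Define the relative gaps $\delta^U_i=1-u_i/u_1$ and $\delta^V_j=1-v_j/v_1$, and let

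$$H=K+L+\sum_{i:\delta_i^U>0}\frac1{\delta^U_i}+\sum_{j:\delta_j^V>0}\frac1{\delta^V_j}.$$

When the optimal pair is unique, let

$$c^*=\sum_{i\ge2}\frac{\rho-u_iv_1}{d(u_iv_1,\rho)}+\sum_{j\ge2}\frac{\rho-u_1v_j}{d(u_1v_j,\rho)}.$$

Any algorithm whose regret is $o(n^\alpha)$ for all instances and all $\alpha>0$ satisfies $\liminf_n R(n)/\log n\ge c^*$ [Katariya et al., 2017a, Theorem 2].

The second kind measures the burn-in. Put $S_U(0)=0$ and, for integers $k\ge1$,

$$S_U(k)=\min_{m\in[K]}\frac{K+mk}{u_1+\dots+u_m},\qquad f_U(k)=S_U(k)-S_U(k-1).$$

Define $S_V$ and $f_V$ in the same way from $L$ and $v$. Finally, let

$$T(N)=\sum_{k=1}^Nf_U(k)f_V(k),\qquad B=\rho\,T(\min\{K,L\}).$$

To interpret these, imagine a column of mean 1. Uniform sampling gets a click on one of the best $m$ rows after $K/(u_1+\dots+u_m)$ steps on average. Staying with that row then costs at most $m/(u_1+\dots+u_m)$ steps per click on average. So $S_U(k)$ is the time that this strategy needs for about $k$ clicks, with the best choice of $m$, and $f_U(k)$ is the marginal cost of the $k$-th click. In $T$, the marginal costs of the rows and columns are multiplied click by click.

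We can now state the main result.

**Theorem 1.** *Let $C=2\cdot10^5$. On every instance and for every $n\ge2$, the regret of `Rank1Climb` satisfies*

$$R(n)\le 3240\,B+C\,H\log n.$$

*If the optimal pair is unique, then also $\limsup_{n\to\infty}R(n)/\log n\le c^*$.*

For comparison, Theorem 1 of Katariya et al. [2017b] bounds the regret of `Rank1ElimKL` by

$$\frac{160}{\mu\gamma}\,\bar H\log n+(6e+82)(K+L),\qquad \bar H=\sum_{i=1}^K\frac1{\bar\Delta^U_i}+\sum_{j=1}^L\frac1{\bar\Delta_j^V}.$$

Here $\bar\Delta_i^U=u_1-u_i$ and $\bar\Delta_j^V=v_1-v_j$, except that a zero gap is replaced by the smallest positive gap of the other vector. We have $H\le2\bar H$, and Lemma 2 gives $B\le4\min\{K,L\}/\mu$. Up to a universal constant, our bound is therefore never larger. It removes $1/(\mu\gamma)$ from the logarithmic term, and $B$ can be polynomially smaller than $\min\{K,L\}/\mu$ (Section 5).

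The next theorem shows that $B$ is the right additive term on each instance.

**Theorem 2.** *On every instance with $B\ge24000\min\{K,L\}$, and for every $n\ge1$,*

$$R^*(n)\ge\frac12\min\Big\{n\rho,\ \frac B{24000}\Big\}.$$

Since $B\ge\min\{K,L\}$ always holds, the assumption excludes only instances where $B$ has its smallest possible order. There $B$ is absorbed by $H$. Combining the two theorems with the trivial bound $R(n)\le n\rho$ gives a statement with no assumption on the instance.

**Corollary 1.** *There is a universal constant $C'$ such that, on every instance and for every $n\ge2$, `Rank1Climb` satisfies*

$$R(n)\le C'\big(R^*(n)+H\log n\big).$$

The full proofs are in the appendices. Here we prove the lemma behind the improvement: a pool competes with every $m$ and every number of clicks at once.

In step 2 of `Search`, the column is independent of the row proposal. Conditioning on a click thus multiplies the probability of each proposal by a factor proportional to the mean of its row, whatever the column distribution is. Let $c^U_k=1/\langle p_k,u\rangle$, and let $\theta_k\ge1/2$ be the probability of a uniform proposal. Given the past, the successful proposal of round $k$ is

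$$\text{entry }e\text{ with probability }\frac{c_k^Uu_{I_e}}{z_e},\qquad\text{the uniformly drawn row }i\text{ with probability }\frac{c^U_k\theta_ku_i}K.\tag{1}$$

**Lemma 1.** *For every $N\in[M]$, $\sum_{k=1}^N\mathbb E\,c^U_k\le18\,S_U(N)$. The same holds for $c_k^V=1/\langle q_k,v\rangle$ and $S_V$.*

*Proof.* We first show that $\Lambda=\sum_{k\le N}\lambda_k$ is at most $8N$ on every run. Consider the potential $\sum_e\log z_e$. In the first $N$ rounds, new entries add $\log N!$ to it, and halvings subtract at most $N\log2$. A shift by $\lambda_k>0$ adds

$$\sum_e\log\frac{z_e+\lambda_k}{z_e}\ge\sum_e\frac{\lambda_k}{z_e+\lambda_k}=\frac{\lambda_k}2,$$

where the equality holds because $\lambda_k$ is minimal. After round $N$, every price is at most $N+\Lambda$. Hence

$$\log N!-N\log2+\Lambda/2\le N\log(N+\Lambda).$$

As $\log N!\ge N\log N-N$, the ratio $x=\Lambda/N$ satisfies $x/2\le1+\log(2+2x)$. This fails for all $x\ge8$.

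Let $\mathcal F_k$ be the history through round $k$. Prices stay positive, so the halvings of entry $e$ up to round $N$ remove at most $e+\Lambda\le9N$ from its price. By (1), the conditional expectation of the amount removed in round $k>e$ is $c_k^Uu_{I_e}/2$. Therefore

$$\mathbb E\Big[\sum_{k=e+1}^Nc_k^U\,\Big|\,\mathcal F_e\Big]\le\frac{18N}{u_{I_e}}.\tag{2}$$

Fix $m$ and put $U_m=u_1+\dots+u_m$. Let $\tau$ be the first round whose successful proposal is a uniformly drawn row in $[m]$. By (1),

$$1\ge P(\tau\le N)=\mathbb E\sum_{k\le\min\{\tau,N\}}\frac{c_k^U\theta_kU_m}{K},\qquad\text{so}\qquad\mathbb E\sum_{k\le\min\{\tau,N\}}c_k^U\le\frac{2K}{U_m}.$$

Also by (1), given $\tau=k$, the label $I_k$ equals $i\in[m]$ with probability $u_i/U_m$. Thus $\mathbb E[\mathbb 1\{\tau\le N\}/u_{I_\tau}]\le m/U_m$. Applying (2) on each event $\{\tau=e\}$ gives

$$\sum_{k\le N}\mathbb E\,c_k^U\le\frac{2K+18Nm}{U_m}.$$

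Minimizing over $m$ proves the claim. ∎

*Proof sketch of Theorem 1.* By (1), the two pools evolve independently, so the expected waiting time for a click factorizes into a row cost and a column cost. Lemma 1 controls only the partial sums of these costs. Playing against the averages $\bar p_k$ and $\bar q_k$ lets us bound one factor by a nonincreasing sequence. Summation by parts then bounds the expected length of `Search` by $O(T(M))$. After that, clicks are frequent enough for `Elim` to cost $O(H\log n)$. If the optimum is unique and $n$ is large, step 4 is rarely reached, and the leading cost is that of `Verify`.

## 5 Examples

Let $K=L$ and $u=v$. For $k\in[K]$, let $\mu_k$ be the average of the best $m_k=\lceil K/k\rceil$ entries of $u$, so that $\mu_1=\mu$. Then

$$\frac1{16}\sum_{k=1}^K\frac\rho{\mu_k^2}\le B\le4\sum_{k=1}^K\frac\rho{\mu_k^2}.\tag{3}$$

Indeed, the choice $m=m_k$ gives $f_U(k)\le S_U(k)/k\le2/\mu_k$. For the other direction, every ratio in the definition of $S_U(k)$ is at least $K/(m_k\mu_k)\ge k/(2\mu_k)$. To see this, keep only $K$ in the numerator when $m\le m_k$, and only $mk$ otherwise. Hardy's inequality, $\sum_{k\le K}(S_U(k)/k)^2\le4\sum_{k\le K}f_U(k)^2$, now gives (3).

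The table lists orders of magnitude, with constants depending only on the exponent $s$. In each line $u_1=1/2$, $\gamma=1/2$ and $H=\Theta(K)$, so Theorem 1 gives regret $O(B+K\log n)$.

| $u_i$ for $i\ge2$ | $\mu_k$ | Bound for `Rank1ElimKL` | $B$ |
|---|---|---|---|
| $i^{-s}/2$, $\ 0<s<1/2$ | $(k/K)^s$ | $K^{1+s}\log n$ | $K$ |
| $i^{-1/2}/2$ | $(k/K)^{1/2}$ | $K^{3/2}\log n$ | $K\log K$ |
| $i^{-s}/2$, $\ 1/2<s<1$ | $(k/K)^s$ | $K^{1+s}\log n$ | $K^{2s}$ |
| $K^{-s}/2$, $\ 0<s<1$ | $K^{-s}+k/K$ | $K^{1+s}\log n$ | $K^{1+s}$ |
| $0$ | $k/K$ | $K^2\log n$ | $K^2$ |

For power laws, the burn-in becomes superlinear in $K$ at $s=1/2$. For large $K$, Theorem 2 applies to every line but the first. The fourth line has the same order of $\mu$, $\gamma$ and $\Delta$ as the power law with the same exponent, but its burn-in is polynomially larger. So even a bound that is worst-case optimal for these parameters is polynomially loose on power laws. Playing all pairs once costs $\Theta(K^2)$ in every line.

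## 6 Related Work

Katariya et al. [2017a] introduced stochastic rank-1 bandits, proved the lower bound $c^*$, and gave a regret bound proportional to $\mu^{-2}$. Katariya et al. [2017b] reduced this factor to $(\mu\gamma)^{-1}$. We use their observation that a common column distribution scales all row means equally, as well as their alternation between rows and columns. Zimmert and Seldin [2018] study the more general factored bandits. In the rank-1 case, their row gaps are scaled by the smallest column mean.

Trinh et al. [2020] showed that rank-1 bandits with a unique optimum are unimodal if $u$ or $v$ is strictly positive. They deduced that OSUB [Combes and Proutière, 2014] attains $c^*$, and proved the same for Unimodal Thompson Sampling. IMED-UB [Saber et al., 2021] is also asymptotically optimal for unimodal bandits, with an explicit remainder that depends on the smallest difference between two arm means. The last two algorithms begin by playing every arm. Unlike ours, these three algorithms do not need the horizon. We know of no published bounds that match the burn-in of each rank-1 instance.

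Several of our tools come from elsewhere. Changing one reciprocal probability and then shifting all of them is a log-barrier mirror descent step [Foster et al., 2016; Agarwal et al., 2017]. We apply it to a growing pool, with time counted in clicks. Repeating a decision until a designated outcome occurs is familiar from MNL bandits [Agrawal et al., 2019]. The pairwise test in `Elim` follows TopRank [Lattimore et al., 2018]. Finding a candidate at low confidence and then verifying it is the framework of Karnin [2016], and our test uses KL bounds in the manner of Garivier and Cappé [2011].

Lower bounds over permutations of a fixed instance appear in pure exploration [Chen et al., 2017; Simchowitz et al., 2017; Katz-Samuels and Jamieson, 2020], as does the device of swapping arms. The last of these papers also finds good arms by examining larger and larger random subsets. Our lower bound swaps rows and columns simultaneously and adds up the costs of all quality levels.

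## 7 Conclusions

We identified the burn-in of a Bernoulli rank-1 bandit as an explicit function $B$ of its means. One algorithm pays $O(B)$ on all instances and is asymptotically optimal. No agent can pay less, up to a constant factor, unless $B=O(\min\{K,L\})$. This answers the question of Katariya et al. [2017b] about the dependence on $\mu$: low average rewards have an additive cost, and this cost depends on the whole profile of the means.

Our constants are large, and we make no claim about empirical performance. The logarithmic term is shown to be optimal only asymptotically. The sharp finite-time cost of separating nearly optimal rows and columns is not determined here.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
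- L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS, 2017.
- R. Combes, A. Proutière. Unimodal bandits: Regret lower bounds and optimal algorithms. ICML, 2014.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NeurIPS, 2016.
- A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017a. arXiv:1608.03023.
- S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. Bernoulli rank-1 bandits for click feedback. IJCAI, 2017b. arXiv:1703.06513.
- J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
- T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.
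- M. Richardson, E. Dominowska, R. Ragno. Predicting clicks: Estimating the click-through rate for new ads. WWW, 2007.
- H. Saber, P. Ménard, O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. NeurIPS, 2021.
- M. Simchowitz, K. Jamieson, B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- C. Trinh, E. Kaufmann, C. Vernade, R. Combes. Solving Bernoulli rank-one bandits with Unimodal Thompson Sampling. ALT, 2020.
- J. Zimmert, Y. Seldin. Factored bandits. NeurIPS, 2018.

## A Proof of Theorem 1

If $n<K+L$, then $R(n)\le H$ and the bound holds. Assume $n\ge K+L$, so that $h\le2n\le n^2$. Each step contributes a nonnegative gap to the regret. We may therefore let every procedure run to completion, and charge an accepted candidate for $n$ steps.

By Lemmas 2(d) and 3, the expected regret of `Search` is at most

$$3240\,\rho\,T(M)\le3240B+12960H.$$

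Consider a call of `Elim` with budget $h'\in\{h,n\}$. Lemma 4 bounds its conditional expected regret, and Lemma 3 gives $\mathbb E\kappa_U,\mathbb E\kappa_V\le36$. Since $\lceil4\log h'\rceil\le6\log h'$, the call contributes at most $56000H\log h'$. The two calls together contribute at most $168000H\log n$.

By Lemma 4, step 2 produces a suboptimal candidate with probability at most $1/h$. `Verify` takes at most $(K+L)h$ steps, so verifying such a candidate contributes at most $K+L$. By Lemma 5(a), accepting it contributes at most $2$. By Lemma 5(b), verifying an optimal candidate contributes at most $85H\log n$. Adding all terms and using $\log n\ge\log 2$ proves the first claim.

Now fix an instance with a unique optimal pair and let $n\to\infty$. `Search` and suboptimal candidates contribute $O(1)$. Step 2 contributes $O(\log h)=o(\log n)$. By Lemma 5(c), verifying the optimal pair contributes at most $(c^*+o(1))\log n$. By Lemmas 4 and 5(c), step 4 is reached with probability $o(1)$. Since $\kappa_U\le2K$ and $\kappa_V\le2L$ always, its expected regret is $O(\log n)$ uniformly over the preceding history. It thus contributes $o(\log n)$. ∎

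## B Proof of Theorem 2

Put $N=\min\{K,L\}$, $T=T(N)$ and $\varepsilon=1/6000$. We show that every agent has regret at least $n\rho/2$ in its first $n$ steps whenever $2n\le\varepsilon T$. This suffices. For larger horizons, apply it to the first $\lfloor T/12000\rfloor$ steps. This number is at least $T/24000$, because $T\ge B\ge24000$.

By conditioning on its internal randomness, we may assume that the agent is deterministic. We extend it arbitrarily beyond its horizon. The *type* of a shuffled row or column is its index in the sorted vector $u$ or $v$.

**Thresholds.** For real $w\in[0,\varepsilon T)$, define $k(w)\in[N]$ by $\varepsilon T(k(w)-1)\le w<\varepsilon T(k(w))$, and put

$$a(w)=\frac4{f_U(k(w))},\qquad b(w)=\frac4{f_V(k(w))}.$$

By Lemma 2, both functions are nondecreasing, with $a\ge2\mu_U$ and $b\ge2\mu_V$. By construction,

$$\int_0^{\varepsilon T(k)}b=4\varepsilon S_U(k),\qquad\int_0^{\varepsilon T}ab=16\varepsilon N.$$

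Call the integers $w=0,\dots,2n-1$ *ticks*. Comparing sums over ticks with these integrals gives

$$\sum_{w'<w}b(w')\le4\varepsilon S_U(k(w)),\qquad\sum_wb(w)\le\frac{8\varepsilon K}{u_1},\qquad\sum_wa(w)b(w)\le\frac{32nN}T\le16\varepsilon N.\tag{4}$$

The second bound uses $S_U(N)\le2K/u_1$. The third holds because the average of the nondecreasing function $ab$ over $[0,2n)$ is at most its average over $[0,\varepsilon T)$. The first two bounds have symmetric versions for $a$.

**A clock that skips ticks.** We run the agent as follows. Tick $w$ is *open* if every earlier click had row mean at most $a(w)$ and column mean at most $b(w)$. At an open tick, the agent makes its next step. We denote the types it plays by $(x_w,y_w)$ and its reward by $r_w$. At any other tick nothing happens. The agent does not see the ticks, so the law of its sequence of steps is unchanged.

Define

$$\Gamma_w=\sum_{\text{open }s<w}\left(\frac{2(r_s+u_1v_{y_s})}K+\frac{2(r_s+u_{x_s}v_1)}L+\frac{4\rho}{KL}\right).$$

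Tick $w$ is *live* if it is open and $\Gamma_w\le1/2$. Let $E_w$ be this event. Lemma 6 shows that, for types with $u_x>a(w)$ and $v_y>b(w)$,

$$P(E_w,x_w=x)\le\frac4K,\qquad P(E_w,y_w=y)\le\frac4L,\qquad P(E_w,x_w=x,y_w=y)\le\frac8{KL}.\tag{5}$$

Write $a=a(w)$ and $b=b(w)$. Splitting according to whether $v_{y_w}\le b$, we get, for any $x$ with $u_x>a$,

$$\mathbb E\big[\mathbb 1\{E_w,x_w=x\}\,v_{y_w}\big]\le\frac{4b+8\mu_V}K\le\frac{8b}K.\tag{6}$$

In the same way,

$$\mathbb E[\mathbb 1_{E_w}v_{y_w}]\le b+4\mu_V\le3b,\qquad\mathbb E[\mathbb 1_{E_w}u_{x_w}]\le3a.\tag{7}$$

Splitting according to whether $u_{x_w}\le a$, and using (6) and (7), we get

$$\mathbb E[\mathbb 1_{E_w}r_w]=\mathbb E[\mathbb 1_{E_w}u_{x_w}v_{y_w}]\le3ab+8b\mu_U\le7ab.\tag{8}$$

**Most ticks are live.** By (4), (7) and (8), and since $2n\rho\le\varepsilon B\le4\varepsilon KL$, the expected sum of the increments of $\Gamma$ at live ticks is at most

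$$\frac4N\cdot7\cdot16\varepsilon N+48\varepsilon+48\varepsilon+16\varepsilon=560\varepsilon.$$

All open ticks are live up to and including the one that takes $\Gamma$ above $1/2$. Markov's inequality therefore gives $P(\Gamma_{2n}>1/2)\le1120\varepsilon$.

Suppose that $\Gamma_{2n}\le1/2$ and that tick $w$ is not open. Then some live tick $w'<w$ produced a click with row mean above $a(w)$ or column mean above $b(w)$. Since $a(w)\ge a(w')$, we can apply (6) at $w'$. By (4) and Lemma 2(c), the row case has probability at most

$$\sum_{w'<w}\ \sum_{x:u_x>a(w)}\frac{8b(w')u_x}K\le8\cdot4\varepsilon S_U(k(w))\cdot\frac4{3S_U(k(w))}\le43\varepsilon.$$

The column case is symmetric. By Markov's inequality, the probability that $\Gamma_{2n}\le1/2$ and more than $n$ of the $2n$ ticks are not open is at most $172\varepsilon$.

**Conclusion.** Outside an event of probability at most $1292\varepsilon<1/4$, the first $n$ steps of the agent all occur at live ticks. By (8) and (4), their expected total reward is at most

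$$\frac{n\rho}4+\frac{224\,nN}T=n\rho\Big(\frac14+\frac{224N}B\Big)\le\frac{n\rho}2.$$

This proves the theorem. ∎

## C Technical Lemmas

**Lemma 2.** *The following statements, and their column analogues, hold for all $k\ge1$.*

*(a) Both $f_U(k)$ and $S_U(k)/k$ are nonincreasing, and $1/u_1\le f_U(k)\le S_U(k)/k$.*

*(b) $f_U(1)\le2/\mu_U$ and $S_U(k)\le(K+k)/u_1$.*

*(c) $\frac1K\sum_{i:u_i>4/f_U(k)}u_i\le\frac4{3S_U(k)}$.*

*(d) $\min\{K,L\}\le B\le4\min\{Kv_1/\mu_V,\ Lu_1/\mu_U\}\le4KL$, and $\rho T(M)\le B+4(K+L)$.*

*Proof.* The formula for $S_U$ is a minimum of affine functions of $k$, with positive intercepts and slopes at least $1/u_1$. Lowering its value at $0$ to zero preserves concavity on the integers. This gives (a). The choices $m=K$ and $m=1$ give (b).

For (c), let $m$ be the number of terms in the sum and $U_m$ their total. We may assume $m\ge1$. By (a), $U_m\ge4mk/S_U(k)$. Hence $S_U(k)U_m\le K+mk\le K+S_U(k)U_m/4$, which rearranges to (c).

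The lower bound in (d) follows from (a). Next, $B\le\rho f_V(1)S_U(K)\le4Kv_1/\mu_V\le4KL$, and symmetrically. For the last claim, assume $K\le L$. Then $f_U(k)\le S_U(K)/K\le2/u_1$ for $k>K$. So $T(L)-T(K)\le2S_V(L)/u_1\le4L/\rho$. ∎

**Lemma 3.** *`Search` takes at most $3240\,T(M)$ steps in expectation. The ratios $\kappa_U=u_1/\langle\bar p,u\rangle$ and $\kappa_V=v_1/\langle\bar q,v\rangle$ each have expectation at most $36$. Moreover, $\kappa_U\le2K$ and $\kappa_V\le2L$.*

*Proof.* Given the past, the two successful proposals of a round are independent. By (1), the law of each depends only on its own pool. By induction, the trajectories of the two pools are independent. Put $\bar c_k^V=1/\langle\bar q_k,v\rangle$. The expected length of step 2 in round $k$ is then

$$\mathbb E[c_k^U\bar c_k^V]=\mathbb E c_k^U\cdot\mathbb E\bar c_k^V.$$

Let $g(k)=\mathbb Ec_k^V$, and let $G(k)$ be the harmonic mean of $g(1),\dots,g(k)$. The variable $\bar c_k^V$ is the harmonic mean of $c_1^V,\dots,c_k^V$. The harmonic mean is concave and at most the arithmetic mean, so Jensen's inequality and Lemma 1 give

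$$\mathbb E\bar c_k^V\le G(k)\le18S_V(k)/k.\tag{9}$$

Let $\tilde G(k)=\max_{k\le l\le M}G(l)$, which is nonincreasing. We bound its partial sums. Fix $N\le M$, sort $g(1),\dots,g(N)$ as $g^*_1\ge\dots\ge g^*_N$, and let $k\le N$.

- If $k\le l\le N$, then at least half of $g(1),\dots,g(l)$ are at most $g^*_{\lceil k/2\rceil}$. Hence $G(l)\le2g^*_{\lceil k/2\rceil}$.
- If $l>N$, then $G(l)\le18S_V(N)/N$ by (9) and Lemma 2(a).

It follows that

$$\sum_{k\le N}\tilde G(k)\le4\sum_{k\le N}g(k)+18S_V(N)\le90S_V(N).\tag{10}$$

By summation by parts, an inequality between all partial sums of two sequences is preserved when both sequences are weighted by a nonnegative nonincreasing sequence. Apply this first to Lemma 1 with weights $\tilde G$, and then to (10) with weights $f_U$:

$$\sum_{k\le M}\mathbb Ec_k^U\,\tilde G(k)\le18\sum_{k\le M}f_U(k)\tilde G(k)\le1620\,T(M).$$

Step 3 is symmetric, which proves the first claim. By (9) and Lemma 2(b), $\mathbb E\kappa_V\le18(L+M)/M\le36$. Each $q_k$ gives column 1 probability at least $1/(2L)$, so $\kappa_V\le2L$. The same arguments apply to $\kappa_U$. ∎

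**Lemma 4.** *Let $h\ge K+L$ be any budget, and condition on the history before a call of `Elim`$(h)$. The expected regret of the call is at most*

$$256\beta(K\kappa_V+L\kappa_U)+66\beta H+1.$$

*With probability at least $1-1/h$, row 1 and column 1 remain active. On a fixed instance with a unique optimal pair, the probability that exactly this row and column remain tends to 1 as $h\to\infty$, uniformly over the history.*

*Proof.* Fix rows $i\ne i'$ with $u_i+u_{i'}>0$, and let $Z=X_i+X_{i'}$. While both are active, each increment of $Z$ goes to $X_i$ with conditional probability $u_i/(u_i+u_{i'})$. These choices form an initial segment of an i.i.d. Bernoulli sequence. By Hoeffding's inequality, for each value of $Z$ in $[h]$, the bound

$$\Big|X_i-X_{i'}-Z\,\frac{u_i-u_{i'}}{u_i+u_{i'}}\Big|\le\sqrt{2\beta Z}\tag{11}$$

fails with probability at most $2e^{-\beta}$. The same holds for columns. There are at most $h^2/2$ pairs in all, so the probability of any failure is at most $h^3e^{-\beta}\le1/h$.

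Call a step *clean* if no failure occurred before it. This is determined by the past. Steps that are not clean contribute at most 1 to the expected regret.

As long as there is no failure, (11) prevents the removal of row 1 and column 1. An active suboptimal row $i$ has not been removed by row 1, so $Z=X_1+X_i$ satisfies $Z\delta_i^U/2\le2\sqrt{2\beta Z}$. Thus, at the start of any clean step in which $i$ is active,

$$X_1\le32\beta/(\delta_i^U)^2.\tag{12}$$

*Phases 1 and 2.* A clean step of phase 1 increments $X_1$ with probability at least $\rho/(K\kappa_V)$. There are at most $256\beta$ such increments. So the expected number of these steps is at most $256\beta K\kappa_V/\rho$, and each costs at most $\rho$. Phase 2 is symmetric.

*Phase 3.* At the end of phase 1, some active row has count $256\beta$. If it does not remove row 1, then $X_1\ge256\beta-\sqrt{2\beta\cdot512\beta}=224\beta$. By (12), all rows active in a clean step of phase 3 have relative gap below $1/2$. The same is true of the columns.

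Consider the clean steps of phase 3 in which a suboptimal row $i$ is active. Each plays $i$ with probability $1/|I|$, and increments $X_1$ with probability at least $\rho/(2|I|)$. By (12), these steps increment $X_1$ at most $33\beta/(\delta_i^U)^2$ times. Hence they play $i$ at most $66\beta/(\rho(\delta_i^U)^2)$ times in expectation, and their expected number is at most $K$ times this bound. Columns are symmetric. Since $\rho-u_iv_j\le\rho(\delta_i^U+\delta_j^V)$, the clean steps of phase 3 contribute at most $66\beta H$.

For the last claim, recall that $\kappa_U\le2K$ and $\kappa_V\le2L$. On a fixed instance, the bounds above show that the expected number of clean steps with an active suboptimal row or column is $O(\log h)$. If one survives and no failure occurs, then all $h$ steps are of this kind. By Markov's inequality, this has probability $O(\log(h)/h)$. ∎

**Lemma 5.** *Let $n\ge K+L$, and condition on the history before `Verify`.*

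*(a) A suboptimal candidate is accepted with probability at most $2/n$.*

*(b) For an optimal candidate, the expected regret of `Verify` is at most $85H\log n$.*

*(c) Fix an instance with a unique optimal pair, and let this pair be the candidate. As $n\to\infty$, it is accepted with probability $1-o(1)$, and the expected regret of `Verify` is at most $(c^*+o(1))\log n$.*

*Proof.* We use two standard facts. The first is the Chernoff bound: if $\hat x_s$ averages $s$ independent Bernoulli variables of mean $x$, then the event $s\,d(\hat x_s,x)\ge\alpha$ has probability at most $e^{-\alpha}$ on each side of $x$. The second is

$$d(p,q)=\int_p^q\frac{t-p}{t(1-t)}\,dt\ge\frac{(p-q)^2}{2\max\{p,q\}}.\tag{13}$$

(a) Let $x_0$ be the mean of the candidate. If $\ell>x_0$, then $\hat\rho>x_0$, and $h\,d(\hat\rho,x_0)\ge\log n$ by (13). This has probability at most $1/n$. A suboptimal candidate has a neighbor of mean $x\ge x_0$, obtained by replacing a suboptimal coordinate with an optimal one. If $\ell\le x_0$, this neighbor passes only if $\hat x_s<x$ and $s\,d(\hat x_s,x)\ge\log(nh)$ for some $s\le h$. This also has probability at most $1/n$.

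(b) Put $\eta=\sqrt{2\rho\log(n)/h}$, so that $\ell=\hat\rho-\eta\sqrt{\hat\rho/\rho}$. By (13), $\hat\rho\ge\rho-\eta$ with probability at least $1-1/n$. Considering the cases $\hat\rho\le\rho$ and $\hat\rho>\rho$ separately, we get

$$P(\ell<\rho-2\eta)\le1/n\qquad\text{whenever }\eta\le\rho.\tag{14}$$

Take a neighbor of mean $x=\rho(1-\delta)$ with $\delta>0$. Let $x<y<y'\le\rho-2\eta$ and $s_0=\log(nh)/d(y,y')$. If $\ell\ge y'$ and the neighbor has not passed after $s\ge s_0$ plays, then $\hat x_s>y$. This has probability at most $e^{-s\,d(y,x)}$. Summing over $s$, and using (14) and $h\le2n$, we find that the expected number of its plays is at most

$$\frac{\log(nh)}{d(y,y')}+\frac1{d(y,x)}+3.\tag{15}$$

If $\rho\delta\ge6\eta$, take $y=x+\rho\delta/3$ and $y'=\rho-\rho\delta/3$. By (13), both divergences are at least $\rho\delta^2/18$. The neighbor then costs at most

$$\frac{18(\log(nh)+1)}\delta+3\le\frac{85\log n}\delta.$$

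If $\rho\delta<6\eta$, it costs at most $h\rho\delta\le72\log(n)/\delta$. Summing over the neighbors gives (b).

(c) For each neighbor, fix $x<y<y'<\rho$. As $n\to\infty$, we have $\eta\to0$ and $\log(nh)\sim\log n$, and eventually $h\ge s_0$. So the neighbor fails to pass with probability at most $1/n+e^{-h\,d(y,x)}=o(1)$. By (15), it costs at most $(1+o(1))(\rho-x)\log(n)/d(y,y')$. Sum over the neighbors, and then let $y\downarrow x$ and $y'\uparrow\rho$. ∎

**Lemma 6.** *In the setting of Appendix B, the first bound in (5) holds whenever $u_x>a(w)$, the second whenever $v_y>b(w)$, and the third whenever both conditions hold.*

*Proof.* Let $D=\{x':u_{x'}\le2\mu_U\}$ and $D'=\{y':v_{y'}\le2\mu_V\}$. Then $|D|\ge K/2$ and $|D'|\ge L/2$. We start with the third bound. Every type in $D$ has a smaller mean than $x$, and every type in $D'$ has a smaller mean than $y$.

An *outcome* $\omega$ consists of the two permutations and the sequence of rewards received before tick $w$. It determines which ticks up to $w$ are open and which pairs are played at them. Its probability is $1/(K!\,L!)$ times the product of the Bernoulli likelihoods of its rewards. Let $A$ be the set of outcomes of positive probability in $E_w\cap\{x_w=x,y_w=y\}$.

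Fix $\omega\in A$. Tick $w$ is open, so neither $x$ nor $y$ has received a click. Call $(x',y')\in D\times D'$ *admissible* if neither $x'$ nor $y'$ has received a click. For such a pair, form $\omega^{x'y'}$ by exchanging the locations of $x$ and $x'$, exchanging those of $y$ and $y'$, and keeping the rewards.

The agent sees the same rewards, so it takes the same actions. The types involved in clicks do not change, so the same ticks are open. Thus $\omega^{x'y'}$ is an outcome in which tick $w$ is open and plays types $(x',y')$. In particular, we can recover $(x',y')$ and then $\omega$ from it. The map $(\omega,x',y')\mapsto\omega^{x'y'}$ is therefore injective.

Let $Q(x',y')=P(\omega^{x'y'})/P(\omega)$ for admissible pairs, and $Q(x',y')=0$ for the others. With types and rewards taken from $\omega$, we claim that

$$\begin{aligned}Q(x',y')\ge1-\sum_{\text{open }s<w}\Big[&\mathbb 1\{x_s=x'\}(r_s+u_1v_{y_s})+\mathbb 1\{y_s=y'\}(r_s+u_{x_s}v_1)\\&+\mathbb 1\{x_s=x',y_s=y'\}\,\rho\Big].\end{aligned}\tag{16}$$

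If the pair is not admissible, the terms $r_s$ make the right side nonpositive. If it is admissible, compare the likelihoods step by step.

- Suppose $x_s\ne x'$ and $y_s\ne y'$. If there was a click, the mean is unchanged. Otherwise the mean does not increase. In both cases the likelihood ratio is at least 1.
- Suppose $x_s=x'$ or $y_s=y'$. There was no click, so the ratio is at least one minus the new mean. The new mean is at most $u_1v_{y_s}$ if only $x_s=x'$, at most $u_{x_s}v_1$ if only $y_s=y'$, and at most $\rho$ if both hold.

Now (16) follows from $\prod_s(1-\alpha_s)\ge1-\sum_s\alpha_s$ for $\alpha_s\in[0,1]$.

By (16), the average of $Q$ over $D\times D'$ is at least $1-\Gamma_w\ge1/2$. By injectivity,

$$1\ge\sum_{\omega\in A}P(\omega)\sum_{(x',y')\in D\times D'}Q(x',y')\ge P(A)\,\frac{|D||D'|}2\ge P(A)\,\frac{KL}8.$$

For the first bound, take $\omega$ in $E_w\cap\{x_w=x\}$ and exchange only $x$ with an unclicked $x'\in D$. This map is injective for the same reason. The likelihood ratio, again set to zero for clicked $x'$, is at least

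$$1-\sum_{\text{open }s<w}\mathbb 1\{x_s=x'\}(r_s+u_1v_{y_s}).$$

Its average over $D$ is at least $1-\Gamma_w\ge1/2$. Hence $P(E_w,x_w=x)\le2/|D|\le4/K$. The second bound is symmetric. ∎
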